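# Super-Twisting Lyapunov Redesign without Cancellation for Linear Delay Systems: The Role of the Static Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear systems with constant state delays and a matched perturbation that is an $L$-Lipschitz function of time. The nominal loop is assumed to have a Lyapunov–Krasovskii functional consisting of a quadratic term and single integrals. We ask what happens when a constant-gain super-twisting term is simply added to the nominal control, without cancelling the dynamics of the sliding variable. Every pair of positive gains gives global asymptotic stability and finite-time sliding if $L$ is small enough. For large proportional gain, the exact threshold for the integral gain is $L/\kappa$, where $\kappa\in(0,1]$ depends only on the static gain $H$ of the nominal loop. The familiar value $\kappa=1$ occurs if and only if $H$ is symmetric. For two inputs, or for normal $H$, we give $\kappa$ in closed form and show that no proportional gain works below the threshold. A skew-symmetric feedback, which leaves the derivative of the functional unchanged, always restores $\kappa=1$.

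## I. Problem statement

Our object is the time-delay system

$$\dot x(t)=\sum_{j=0}^mA_jx(t-h_j)+B\big(u(t)+\delta(t)\big),\quad t\ge0,\tag{1}$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, delays $0=h_0<\dots<h_m=h$, $m\ge1$, and a continuous initial function $\varphi$. The perturbation $\delta$ is $L$-Lipschitz and may be unbounded. A nominal control $v_{nom}(t)=\sum_jK_jx(t-h_j)$ is given. It yields the nominal loop $\dot x(t)=\sum_jG_jx(t-h_j)$, where $G_j=A_j+BK_j$.

Throughout, we impose the hypotheses that Gomez, Cruz-Ancona and Fridman [1] place on this loop.

**Assumption 1.** The matrix $B$ has rank $k$. There is a functional

$$V(\varphi)=\varphi^T(0)P\varphi(0)+\sum_{j=1}^m\int_{-h_j}^0F_j(\theta,\varphi(\theta))\,d\theta,$$

with $P=P^T>0$ and continuous $F_j$, and there are $\alpha_1,\alpha_2,\alpha>0$ such that

$$\alpha_1\|\varphi(0)\|^2\le V(\varphi)\le\alpha_2\|\varphi\|_\infty^2,\qquad \dot V(x_t)\le-\alpha\|x(t)\|^2.$$

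Here $\dot V$ is the upper right derivative along the nominal loop.

*Classical LR.* Let $C=2B^TP$ and $w=Cx$. With $u=v_{nom}+v$, the derivative of $V$ acquires the term $w^T(v+\delta)$. Lyapunov redesign (LR) [2], [3] makes this term nonpositive by means of a discontinuous unit control. The nominal control stays in place, and the added term needs only $w$ and a bound on $\delta$.

*LR with cancellation.* In [1], a continuous control is obtained by applying the super-twisting algorithm (STA) [4] to the sliding variable $w$, after cancelling its drift. Collecting terms, that control is

$$u=-(B^TPB)^{-1}B^TP\sum_jA_jx(t-h_j)+(2B^TPB)^{-1}u_{sta}.$$

The nominal gains $K_j$ have dropped out, and the matrices $A_j$ and the delays must be known exactly. It is natural to ask whether the STA can instead be added in the way the unit control is:

$$u=v_{nom}-k_1\xi(w)+\rho,\qquad \dot\rho\in-k_2\operatorname{Sgn}(w),\qquad \xi(w)=\frac{w}{\|w\|^{1/2}},\tag{2}$$

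with constants $k_1,k_2>0$. This is the unit-vector form of the STA [5]. The nominal loop is passive, but the STA is not, so the passivity theorem does not give the answer.

*Contribution.* For a scalar integrator, every $k_2>L$ works when $k_1$ is large [6]. We prove that, under Assumption 1, the same holds for (1), (2) if and only if the static gain of the nominal loop is symmetric. We also give explicit sufficient gains, construct periodic counterexamples valid for every $k_1$, and characterize the exact threshold for large $k_1$.

The closest results known to us are [7], [8]. They avoid cancellation for delay-free plants by using a generalized STA with linear terms and matrix gains, and they give sufficient LMI conditions. Symmetry of the input matrix is a known sufficient condition for the multivariable STA [9]. Here $CB$ is always symmetric and positive definite, and the obstruction lies at zero frequency.

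Three ideas in the proofs come from earlier work. Evaluating an energy on the velocity goes back to Krasovskii; see [10], and [11] for second-order sliding modes. Energies with a cross term are standard for the STA [12]. Reduction to the static gain is the basis of low-gain integral control [13], [14].

Section II contains the results, Section III an example, and Section IV the conclusions. The auxiliary estimates are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $x_t(\theta)=x(t+\theta)$, and $\hat w=w/\|w\|$. We set $\xi(0)=0$ and $\operatorname{Sgn}(w)=\{\hat w\}$ for $w\ne0$, while $\operatorname{Sgn}(0)$ is the closed unit ball. Differential inequalities for continuous functions are understood in integrated form. We often use $\|\hat w-\hat y\|\le2\|w-y\|/\|y\|$.

## II. Lyapunov redesign without cancellation

With $z=\rho+\delta$, the closed loop is

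$$\dot x(t)=\sum_jG_jx(t-h_j)+B\big(z-k_1\xi(w)\big),\tag{3}$$

$$\dot z\in-k_2\operatorname{Sgn}(w)+\dot\delta\quad\text{a.e.}\tag{4}$$

A solution has $x\in C^1[0,\infty)$ and $z$ Lipschitz with constant $k_2+L$. Solutions exist for all $t\ge0$: the right-hand side grows at most linearly, so one can smooth $\operatorname{Sgn}$ and apply the Arzelà–Ascoli theorem. Uniqueness is not needed.

We say that $(k_1,k_2)$ **rejects** $L$ if both of the following hold:

- The origin $(x_t,z)=0$ is Lyapunov stable, uniformly over all $L$-Lipschitz $\delta$.
- For every such $\delta$, every solution satisfies $w(t)=0$ after a finite time, and $(x,z)\to0$.

Put $G=\sum_jG_j$. Applied to constant solutions, Proposition 2 in the Appendix shows that $Gx+Bp=0$ implies $w^Tp\ge\alpha\|x\|^2$. Hence $G$ is invertible, and the **static gain**

$$H=-CG^{-1}B$$

satisfies $H+H^T>0$. Write $Z=H^{-1}=S+N$, with $S$ symmetric and $N$ skew-symmetric, and let $a=\lambda_{\min}(S)>0$. The map $\xi$ is the gradient of a convex function, so

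$$Q(y)=Zy+k_1\xi(y)$$

is continuous and strongly monotone. It is therefore a bijection of $\mathbb R^k$ with a $1/a$-Lipschitz inverse.

We measure the asymmetry of $H$ by

$$\nu_1=\min_{X=X^T}\|I-XH\|,\qquad \nu_0=\sup_\gamma\min_s\frac{-\gamma^T(s)Z\gamma'(s)}{\|\gamma(s)\|\,\|Z\gamma'(s)\|}.$$

The supremum is over ellipses $\gamma(s)=e_1\cos s+e_2\sin s$ with linearly independent $e_1,e_2$. For $k=1$ we put $\nu_0=0$. Define

$$\kappa_-=\sqrt{1-\nu_1^2},\qquad \kappa_+=\sqrt{1-\nu_0^2}.$$

Small positive multiples of $I$ show that $\nu_1<1$. From now on, $X$ is a minimizer. It satisfies $XH+H^TX>0$, and $-H$ is Hurwitz, so $X>0$. Let $\chi=\lambda_{\max}(X)/\lambda_{\min}(X)$.

**Proposition 1.** *One has $0<\kappa_-\le\kappa_+\le1$. If $H$ is symmetric then $\kappa_-=1$, and otherwise $\kappa_+<1$. For $k=2$,*

$$\kappa_-=\kappa_+=\frac{\operatorname{tr}H}{\sqrt{(\operatorname{tr}H)^2+(H_{12}-H_{21})^2}}.\tag{5}$$

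*For normal $H$, $\kappa_-=\kappa_+=\min\operatorname{Re}\lambda/|\lambda|$, taken over the eigenvalues of $H$.*

*Proof.* On any ellipse, $\gamma^TX\gamma$ has a stationary point. At that point $\gamma^TZ\gamma'=\gamma^T(I-XH)Z\gamma'$, so $\nu_0\le\nu_1$. If $H$ is symmetric, the choice $X=Z$ gives $\nu_1=0$.

If $e_1,e_2$ are orthonormal for the inner product $S$, then $\gamma^TZ\gamma'\equiv e_1^TNe_2$. Changing the sign of $e_2$ if necessary, we get $\nu_0\ge0$. When $N\ne0$, some such pair gives $\nu_0>0$.

For $k=2$, take the polar decomposition $Z=US_0$, where $S_0>0$ and $U$ is the rotation by an angle $\phi$. Then

$$\operatorname{tr}Z=\cos\phi\operatorname{tr}S_0,\qquad Z_{21}-Z_{12}=\sin\phi\operatorname{tr}S_0,$$

so the right-hand side of (5) equals $\cos\phi$. The symmetric matrix $\cos\phi\,S_0$ gives $\nu_1\le\|I-\cos\phi\,U^T\|=|\sin\phi|$. On the ellipse $\gamma^TS_0\gamma=1$, the vector $S_0\gamma'$ is perpendicular to $\gamma$. For one orientation, the quotient defining $\nu_0$ is therefore identically $|\sin\phi|$. This proves (5).

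A normal $H$ is orthogonally similar to a direct sum of positive scalars and scaled plane rotations. A block-diagonal symmetric matrix bounds $\nu_1$ from above by the largest value among the blocks. An ellipse in the worst block bounds $\nu_0$ from below by the same value. ∎

The following constants do not depend on $k_1$, $k_2$ or $L$:

$$M=(CB)^{-1},\quad \mu=\|M\|,\quad g=\sum_j\|MCG_j\|,\quad \bar\alpha=\|P\|+2\sum_j\|PG_j\|,$$

$$\sigma=\frac{\alpha}{(4\bar\alpha+\alpha)\max\{1,h\}},\qquad \Gamma=\frac{\|C\|\,\|ZCG^{-1}\|\big(1+\sum_jh_j\|G_j\|\big)}{a\sqrt{2\alpha\alpha_1\sigma}}.$$

**Theorem 1.** *Let Assumption 1 hold and $0\le L<\kappa_-k_2$. Set $R=10\Gamma\sqrt\chi\,k_2^2/(\kappa_-k_2-L)$. Then $(k_1,k_2)$ rejects $L$ whenever*

$$k_1^2(k_2-L)>8\mu L^2,\qquad \alpha k_1(k_2-L)^2>g^2L^2\sqrt R.\tag{6}$$

*In particular, every pair of positive gains rejects all sufficiently small $L$. For given $L$ and $k_1$, every sufficiently large $k_2$ works.*

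*Proof.* By Proposition 4, it suffices to show that every solution eventually satisfies $\|w\|\le R$. Let $y=Q^{-1}(z)$. Since $k_2+L<2k_2$, Proposition 3 gives

$$\|w(t)-y(t)\|\le2\Gamma k_2\quad\text{for all large }t.\tag{7}$$

Put $\epsilon=(\kappa_--L/k_2)/2\le1/2$, $\ell=L/k_2+\epsilon<\kappa_-$ and $y_0=4\Gamma k_2/\epsilon$. When (7) holds and $\|y\|\ge y_0$, we have $w\neq0$ and $\|\hat w-\hat y\|\le\epsilon$. Hence $\|\dot z+k_2\hat y\|\le\ell k_2$.

At such times, the function $\Phi(y)$ of Proposition 5 decreases at a rate bounded away from zero. Thus, eventually, $\Phi(y)\le\max_{\|y'\|\le y_0}\Phi(y')$. The form of $\Phi$ then gives $\|y\|\le\sqrt\chi\,y_0$, and so

$$\|w\|\le\sqrt\chi\,y_0+2\Gamma k_2\le5\Gamma\sqrt\chi\,k_2/\epsilon=R.$$

The last two assertions follow by letting $L\to0$ or $k_2\to\infty$ in (6). ∎

For the negative results we use the following observation. If $(x,z)$ satisfies (3), with $z$ Lipschitz and $w$ never zero, then it solves the closed loop for

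$$\delta(t)=z(t)+k_2\int_0^t\hat w(s)\,ds.\tag{8}$$

**Theorem 2.** *Let Assumption 1 hold. No pair with $k_2\le L$ rejects $L$. If $H$ is not symmetric and $L>\kappa_+k_2$, then for every $k_1>0$ and $A>0$ there are a periodic $C^1$ perturbation with $\|\dot\delta\|\le L$ and a periodic closed-loop solution with $\|w(t)\|\ge A$ for all $t$.*

*Proof.* For the first claim, take $p\ne0$ and the constants $x=-G^{-1}Bp$, $z=p+k_1\xi(Hp)$. Then (8) gives $\|\dot\delta\|=k_2$.

For the second, choose $\nu\in(0,\nu_0)$ with $k_2\sqrt{1-\nu^2}<L$, and an ellipse on which the quotient defining $\nu_0$ is at least $\nu$. Reparametrize it so that $\|Z\gamma'\|\equiv\nu$. It remains antiperiodic, and

$$\|Z\gamma'+\hat\gamma\|^2\le\nu^2-2\nu^2+1=1-\nu^2.$$

For $\Lambda>0$, let $\tilde y(t)=\Lambda\gamma(k_2t/\Lambda)$ and $z=Z\tilde y$. This $z$ is antiperiodic and $k_2$-Lipschitz.

By Proposition 3, equation (3) has an antiperiodic solution. By periodicity, the estimate $\|w-Q^{-1}(z)\|\le\Gamma k_2$ holds at all times. Since $Q(\tilde y)-z=k_1\xi(\tilde y)$,

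$$\|w-\tilde y\|\le\Gamma k_2+k_1\|\tilde y\|^{1/2}/a=O(\sqrt\Lambda).$$

As $\Lambda\to\infty$, it follows that $\min_t\|w\|\to\infty$ and $\hat w(t)-\hat\gamma(k_2t/\Lambda)\to0$ uniformly. The perturbation (8) is periodic because $\hat w$ is antiperiodic. For large $\Lambda$ it satisfies

$$\|\dot\delta\|=k_2\|Z\gamma'+\hat w\|\le k_2\sqrt{1-\nu^2}+o(1)<L.\qquad∎$$

The two theorems have the same threshold when $k\le2$ or $H$ is normal. In general, the threshold for large $k_1$ is determined by a delay-free problem in $\mathbb R^k$.

For $\zeta\neq0$, let $n(\zeta)=\hat y$, where $y$ solves $Zy+\xi(y)=\zeta$. Define $\kappa(H)$ as the infimum of the $\ell\ge0$ for which some Lipschitz $\zeta:[0,\infty)\to\mathbb R^k$ satisfies

$$\inf_t\|\zeta(t)\|>0,\qquad\|\dot\zeta+n(\zeta)\|\le\ell\quad\text{a.e.}\tag{9}$$

Constant functions show that $\kappa(H)\le1$.

**Theorem 3.** *Let Assumption 1 hold, and fix $k_2>0$ and $L\ge0$. If $L<\kappa(H)k_2$, then $(k_1,k_2)$ rejects $L$ for all sufficiently large $k_1$. If $L>\kappa(H)k_2$, it fails to do so for all sufficiently large $k_1$. Moreover, $\kappa_-\le\kappa(H)\le\kappa_+$.*

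*Proof.* We use the scaling $z(t)=k_1^2\zeta(k_2t/k_1^2)$. With $y=Q^{-1}(z)$, the vector $k_1^{-2}y$ solves the equation defining $n(\zeta)$. Hence $\hat y=n(\zeta)$ and $\|y\|\le k_1^2\|\zeta\|^2$. Where $\|\zeta\|$ is bounded below, $\|y\|\ge ck_1^2$ for some $c>0$ independent of $k_1$.

Suppose $L/k_2<\ell<\kappa(H)$. Near the origin $\xi(y)$ dominates $Zy$, so $\hat\zeta^Tn(\zeta)\to1$ as $\zeta\to0$. Choose $\epsilon>0$ such that

$$\hat\zeta^Tn(\zeta)\ge\ell\ \text{ for }0<\|\zeta\|\le\epsilon,\qquad 2g^2L^2\epsilon<\alpha(k_2-L)^2.$$

For large $k_1$, (7) implies that every closed-loop solution satisfies $\|\dot\zeta+n(\zeta)\|\le\ell$ at almost all large times at which $\|\zeta\|\ge\epsilon/2$.

By the definition of $\kappa(H)$, the solution cannot remain in that region. Furthermore, $\|\zeta\|$ is nonincreasing while $\epsilon/2\le\|\zeta\|\le\epsilon$. So eventually $\|\zeta\|\le\epsilon$, and for large $k_1$,

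$$\|w\|\le\epsilon^2k_1^2+2\Gamma k_2\le R:=4\epsilon^2k_1^2.$$

With this $R$, (6) holds for large $k_1$, and Proposition 4 applies.

Now suppose $L/k_2>\kappa(H)$. Take $\zeta$ satisfying (9) with some $\ell<L/k_2$, and solve (3) with the corresponding $z$. Its Lipschitz constant is at most $(1+\ell)k_2$. By Proposition 3, $\|w-y\|$ has an ultimate bound independent of $k_1$, whereas $\|y\|\ge ck_1^2$. For large $k_1$ and all large $t$, therefore, $w\ne0$ and $\|\dot z+k_2\hat w\|\le L$. After a time shift, (8) gives an admissible perturbation for which $w$ never vanishes.

The bounds on $\kappa(H)$ follow by comparison with Theorems 1 and 2. ∎

**Corollary 1.** *Let Assumption 1 hold.*

*(a) The static gain $H$ is symmetric if and only if, for all $k_2>L\ge0$, some $k_1$ makes $(k_1,k_2)$ reject $L$. In particular, this is always the case for one input.*

*(b) If $v_{nom}$ is replaced by $v_{nom}+Nw$, then $(k_1,k_2)$ rejects $L$ for every $k_2>L$ and all sufficiently large $k_1$.*

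*Proof.* Part (a) follows from Proposition 1 and Theorems 1 and 2.

For (b), add $\Omega w$ to $v_{nom}$, with $\Omega$ skew-symmetric. Since $w^T\Omega w=0$, Assumption 1 holds with the same $V$ and $\alpha$. A constant solution with input $p$ now satisfies $p+\Omega w=Zw$, so $Z$ is replaced by $Z-\Omega$. The choice $\Omega=N$ gives the symmetric matrix $S$. ∎

**Remark 1.** For $k=2$, formula (5) shows that $\kappa$ takes every value in $(0,1]$ as $\Omega$ varies. The functional, its derivative, the sliding manifold and the sliding motion are the same for all $\Omega$. These objects therefore do not determine the required integral gain.

The resulting design has four steps:

1. Find $V$ as in Assumption 1 and set $w=2B^TPx$.
2. Compute $H$, which does not depend on the values of the delays.
3. Either choose $k_2>L/\kappa_-$, or add $Nw$ to $v_{nom}$ and choose $k_2>L$.
4. Choose $k_1$ by Theorem 1 for the resulting nominal loop, and apply (2).

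## III. Example

Let $n=k=2$, $m=1$, $B=I$, and

$$G_0=\begin{pmatrix}-2&1\\-1&-2\end{pmatrix},\qquad G_1=I,\qquad V(\varphi)=\tfrac12\|\varphi(0)\|^2+\tfrac12\int_{-h}^0\|\varphi(\theta)\|^2d\theta.$$

Assumption 1 holds for every $h$, with $\alpha=1$, $\alpha_1=1/2$ and $w=x$. Here $Z=\begin{pmatrix}1&-1\\1&1\end{pmatrix}$, so $\kappa(H)=1/\sqrt2$. The customary choice $k_2=1.1L$ thus fails for every $k_1$ and every delay.

This can be checked directly. Identify $\mathbb R^2$ with $\mathbb C$, and take $x=Ae^{i\omega t}$ with $\omega=k_2/(2A)$. By (3) and (8), this is a closed-loop solution for a sinusoidal perturbation with

$$\|\dot\delta\|=\Big|k_2+i\omega\big[(i\omega+2+i-e^{-i\omega h})A+k_1\sqrt A\,\big]\Big|\longrightarrow\frac{k_2}{\sqrt2}\quad(A\to\infty).$$

For $h=2$, the standard gains $(1.5,1.1)$ for $L=1$ admit the orbit with $A=25$, for which $\|\dot\delta\|\approx0.88$.

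Adding $Nw=(-x_2,x_1)^T$ makes every $k_2>L$ admissible for large $k_1$. For $h=2$, the constants become $\mu=\chi=1$, $g=3$ and $\Gamma=3\sqrt{30}$. With $L=1$, Theorem 1 then certifies $(k_1,k_2)=(5,10)$. Near the threshold the bound is large: for $k_2=1.1$ it asks for $k_1$ of about $4\cdot10^4$. We have not optimized the constants in (6).

## IV. Conclusions

Under Assumption 1, and for perturbations that are Lipschitz functions of time, super-twisting LR needs neither cancellation nor variable gains. Omitting the cancellation raises the large-$k_1$ threshold for $k_2$ from $L$ to $L/\kappa(H)$. There is no increase precisely when the static gain is symmetric, and a skew-symmetric feedback always achieves this.

The state-dependent perturbations that [1] handles with variable gains are not treated here. We also leave open the boundary case $L=\kappa(H)k_2$ when $\kappa(H)<1$, and a closed form of $\kappa(H)$ for non-normal $H$ with $k\ge3$.

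## Appendix

### A. The functional

**Proposition 2.** *Along $\dot x=\sum_jG_jx(t-h_j)+q(t)$, with $q$ continuous,*

$$\dot V(x_t)\le-\alpha\|x\|^2+2x^TPq.\tag{10}$$

*Moreover,*

$$\varphi^T(0)P\varphi(0)\le V(\varphi)\le\bar\alpha\Big(\|\varphi(0)\|^2+\int_{-h}^0\|\varphi\|^2\Big).\tag{11}$$

*Proof.* Let $\tilde x$ be the nominal solution with $\tilde x_t=x_t$. Then $x(t+\epsilon)-\tilde x(t+\epsilon)=\epsilon q(t)+o(\epsilon)$. The integrands in $V(x_{t+\epsilon})$ and $V(\tilde x_{t+\epsilon})$ differ only on $[-\epsilon,0]$, and there by $o(1)$. This gives (10) for the upper right derivative, and hence in integrated form.

Multiply $\varphi$ by a cutoff with values in $[0,1]$ that vanishes at $0$ and equals $1$ outside $[-\epsilon,0]$. Since $V\ge0$, letting $\epsilon\to0$ shows that the integral part of $V(\varphi)$ is nonnegative. This is the lower bound.

For the upper bound, let $\varphi\in C^1$. Extend it to a $C^1$ function $x$ that vanishes before $-h-\epsilon$ and is bounded independently of $\epsilon$. Integrate (10) over $[-h-\epsilon,0]$ with $q=\dot x-\sum_jG_jx(t-h_j)$. Using $V(0)=0$ and the Cauchy–Schwarz inequality,

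$$V(\varphi)\le\varphi^T(0)P\varphi(0)+2\sum_j\|PG_j\|\int_{-h-\epsilon}^0\|x\|^2.$$

Let $\epsilon\to0$, and extend to continuous $\varphi$ by the continuity of $V$. ∎

### B. The functional evaluated on the velocity

For $w\ne0$, we have $\xi'(w)=\|w\|^{-1/2}(I-\frac12\hat w\hat w^T)$. Define $J=\|\dot w\|^2/\|w\|^{1/2}$ where $w\ne0$, and $J=0$ elsewhere.

**Proposition 3.** *Let $z$ be any $b$-Lipschitz function, and let $x$ solve (3). For $t\ge h$, the function $J$ is locally integrable and*

$$\frac{d}{dt}V(\dot x_t)\le-\alpha\|\dot x\|^2-\frac{k_1}2J+\dot w^T\dot z.\tag{12}$$

*Moreover, $\limsup_{t\to\infty}\|w-Q^{-1}(z)\|\le\Gamma b$. If $z(t+\tau)\equiv-z(t)$ for some $\tau>0$, then (3) has a solution with $x(t+\tau)\equiv-x(t)$.*

*Proof.* Write $f^\epsilon(t)=(f(t+\epsilon)-f(t))/\epsilon$. By linearity and (10),

$$\frac d{dt}V(x^\epsilon_t)\le-\alpha\|x^\epsilon\|^2-k_1(w^\epsilon)^T(\xi\circ w)^\epsilon+(w^\epsilon)^Tz^\epsilon.$$

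The product $(w^\epsilon)^T(\xi\circ w)^\epsilon$ is nonnegative. Where $w\ne0$, it tends to $\dot w^T\xi'(w)\dot w\ge J/2$. Also, $x^\epsilon\to\dot x$ locally uniformly on $[0,\infty)$, and $z^\epsilon\to\dot z$ boundedly a.e. Fatou's lemma gives (12) and the integrability of $J$.

Next, suppose a continuous function $\eta$ satisfies $\frac d{dt}V(\eta_t)\le-\frac\alpha2\|\eta\|^2+K$. By (11), the function

$$U=V(\eta_t)+\frac\alpha{4h}\int_{t-h}^t(s-t+h)\|\eta(s)\|^2ds$$

satisfies

$$\dot U\le-\frac\alpha4\|\eta\|^2-\frac\alpha{4h}\int_{t-h}^t\|\eta\|^2+K\le-\sigma U+K.\tag{13}$$

By (12), this applies to $\eta=\dot x$ with $K=b^2\|C\|^2/(2\alpha)$. Hence

$$\limsup_{t\to\infty}\|\dot x\|\le b\|C\|/\sqrt{2\alpha\alpha_1\sigma}.$$

For $t\ge h$, equation (3) can be written as

$$Gx+B(z-k_1\xi(w))=r,\qquad r:=\dot x+\sum_jG_j\int_{t-h_j}^t\dot x(s)\,ds.\tag{14}$$

Multiplying by $ZCG^{-1}$ gives

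$$Q(w)-z=ZCG^{-1}r.\tag{15}$$

Since $Q^{-1}$ is $1/a$-Lipschitz, the claimed ultimate bound follows.

If $z$ is antiperiodic, then $-x(t+\tau)$ also solves (3). By (10) and the monotonicity of $\xi$, (13) applies to $\eta(t)=x(t)+x(t+\tau)$ with $K=0$. Thus $\eta$ decays exponentially, and $(-1)^ix(t+i\tau)$ converges locally uniformly as the integer $i$ tends to infinity. The limit is an antiperiodic solution. ∎

### C. Finite-time sliding and stability

**Proposition 4.** *Let $L<k_2$, and let (6) hold for some $R>0$. Then the origin of (3), (4) is Lyapunov stable, uniformly over $L$-Lipschitz perturbations. Every solution that eventually satisfies $\|w\|\le R$ has $w=0$ after a finite time, and $(x,z)\to0$.*

*Proof.* Put $\Delta=k_2-L$ and abbreviate $\xi=\xi(w)$. By (6), there is $\lambda$ with

$$\lambda k_1>4\mu,\qquad 2\lambda\alpha\Delta>g^2\sqrt R,\qquad 2\lambda L^2<k_1\Delta.\tag{16}$$

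Below, $t\ge h$, and $c_1,\dots,c_4$ denote positive constants.

*Step 1: a decreasing functional.* Almost everywhere on $\{w=0\}$ we have $\dot w=0$. Hence, almost everywhere,

$$\dot w^T\dot z=-k_2\frac d{dt}\|w\|+\dot w^T\dot\delta,\qquad \|\dot w\|^2=J\|\xi\|.$$

By (12) and Young's inequality, $E=V(\dot x_t)+k_2\|w\|$ satisfies

$$\dot E\le-\alpha\|\dot x\|^2-\frac{k_1}4J+\frac{L^2}{k_1}\|\xi\|.\tag{17}$$

From (3),

$$M\dot w=z+f-k_1\xi,\qquad f=MC\sum_jG_jx(t-h_j).\tag{18}$$

Let $Y=\xi^TM\dot w+\frac{k_1}2\|w\|$. On intervals where $w\ne0$, $Y$ is locally Lipschitz and $\xi^T\dot\xi=\frac12\frac d{dt}\|w\|$. On these intervals,

$$\dot Y=\dot w^T\xi'(w)M\dot w+\xi^T(\dot z+\dot f).$$

The first term has modulus at most $\mu J$, and the second is bounded on bounded time intervals. Since $Y$ is continuous and vanishes where $w=0$, we may sum over these intervals. This gives, for all $t\ge h$,

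$$\dot Y\le\mu J-(\Delta-\|\dot f\|)\|\xi\|.\tag{19}$$

Let $g_j=\|MCG_j\|$. While $\|w\|\le R$,

$$\|\dot f\|\,\|\xi\|\le\frac\Delta2\|\xi\|+\frac{g\sqrt R}{2\Delta}\sum_jg_j\|\dot x(t-h_j)\|^2.$$

Define

$$W=\lambda E+Y+\frac{g\sqrt R}{2\Delta}\sum_jg_j\int_{t-h_j}^t\|\dot x\|^2.$$

By (16), (17) and (19),

$$\dot W\le-c_1\big(\|\dot x\|^2+J+\|\xi\|\big)\quad\text{while }\|w\|\le R.\tag{20}$$

Let $E_0=\frac12\dot w^TM\dot w+k_2\|w\|$. Since $P\ge PB(B^TPB)^{-1}B^TP=\frac12C^TMC$, (11) gives $E_0\le E$. Furthermore,

$$|\xi^TM\dot w|\le\frac\lambda4\dot w^TM\dot w+\frac\mu\lambda\|w\|,\qquad \frac\mu\lambda<\frac{k_1}4.$$

Consequently,

$$-\frac\lambda2E_0\le Y\le c_2E_0,\qquad W\ge\frac\lambda2E.\tag{21}$$

*Step 2: convergence.* Suppose that eventually $\|w\|\le R$. By (20), $\|\dot x\|^2$ and $\|\xi\|$ are integrable on a half-line, and so is $\|w\|\le\sqrt R\|\xi\|$. By (11) and (21), $W$ is integrable too. Being nonincreasing, it tends to zero. Thus $\dot x\to0$ and $w\to0$. Equations (15) and (14) then give $z\to0$ and $x\to0$.

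*Step 3: finite time.* For any $\epsilon>0$, we now have $\|\dot f\|\le\epsilon$ eventually. The difference-quotient argument for (12), applied to (18) and the quadratic form $\frac12w^TMw$, yields

$$\dot E_0\le-\frac{k_1}4J+\frac{(L+\epsilon)^2}{k_1}\|\xi\|.$$

Let $W_0=\lambda E_0+Y$, which is comparable to $\|\dot w\|^2+\|\xi\|^2$ by (21). For small $\epsilon$, (16) and (19) give

$$\dot W_0\le-c_3(J+\|\xi\|)\le-c_4\sqrt{W_0}.$$

The last step uses $J+\|\xi\|\ge2\|\dot w\|$ a.e. Hence $W_0$, and with it $w$, vanishes after a finite time.

*Step 4: stability.* If $W(h)<\lambda k_2R/2$, then (20) and (21) keep $\|w\|<R$ and $W\le W(h)$ for all $t\ge h$. In view of (14) and (15), it suffices to show that

$$\max_{[0,h]}\big(\|x\|+\|\dot x\|+\|z\|\big)\to0\quad\text{as }\|\varphi\|_\infty+\|z(0)\|\to0,$$

uniformly in $\delta$.

Take any sequence of solutions whose initial data tend to zero. By Gronwall's inequality and the Arzelà–Ascoli theorem, $x$, $z$ and $\delta-\delta(0)$ converge locally uniformly along a subsequence. By (3), so does $\dot x$. The limit satisfies (4), because $z-\delta$ remains $k_2$-Lipschitz and $\hat w$ converges wherever the limiting $w$ is nonzero.

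This limit has zero initial data. Extend it to negative times by $x=0$, $z=0$ and constant $\delta$. Step 1 then applies from $t=0$, with $W(0)=0$. So the limit vanishes identically, which proves the claim. ∎

### D. A Lyapunov function for the static problem

**Proposition 5.** *Let $0\le\ell<\kappa_-$, $c=\sqrt{1-\ell^2}>\nu_1$, and*

$$\Phi(y)=\tfrac12y^TXy+\tfrac{k_1}3(1+\nu_1c)\|y\|^{3/2}.$$

*Let $z$ be Lipschitz and $y=Q^{-1}(z)$. At almost every time at which $y\ne0$ and $\|\dot z+k_2\hat y\|\le\ell k_2$,*

$$\dot\Phi\le-(1-\nu_1/c)(1-\ell)k_2\|y\|.$$

*Proof.* Put $d=-\hat y^T\dot z\ge(1-\ell)k_2$. Squaring the hypothesis gives

$$2k_2d\ge\|\dot z\|^2+c^2k_2^2\ge2ck_2\|\dot z\|,$$

so $\|\dot z\|\le d/c$.

Let $\beta=k_1\|y\|^{-1/2}$ and $\psi=\beta\hat y^T\dot y$. Differentiating $z=Q(y)$ gives

$$Z\dot y+\beta\dot y=\dot z+\tfrac\psi2\hat y,\qquad\text{hence}\qquad \hat y^TZ\dot y=-d-\tfrac\psi2.$$

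Take squared norms in the first identity. Since $\dot y^TZ\dot y\ge0$ and $\beta^2\|\dot y\|^2\ge\psi^2$,

$$\|Z\dot y\|^2\le\frac{d^2}{c^2}-\psi d\le\Big(\frac dc-\frac{c\psi}2\Big)^2.$$

The first inequality forces $\psi\le d/c^2$, so the last bracket is positive. Therefore $\|Z\dot y\|\le d/c-c\psi/2$. Using $X=Z-(I-XH)Z$, we obtain

$$\hat y^TX\dot y\le\hat y^TZ\dot y+\nu_1\|Z\dot y\|\le-(1-\nu_1/c)\,d-\tfrac\psi2(1+\nu_1c).$$

Multiply by $\|y\|$. The derivative of the second term of $\Phi$ is $\frac\psi2(1+\nu_1c)\|y\|$, which cancels the last term. ∎
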